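# The Exact Constant of Median-of-Means, and Why the Blocks Should Be Unequal

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case accuracy of the median-of-means estimator over all distributions with finite variance. With the best number of equal blocks, its error at confidence $1-\delta$ is $\sigma\sqrt{(C^*+o(1))\ln(1/\delta)/n}$, where $C^*\approx12.08$ is the minimum of an explicit function. The best published upper bound that we know is $19.34$. The proof rests on a sharp Chebyshev-Cantelli inequality for averages of i.i.d. variables. We then show that equal blocks are suboptimal. A fixed partition into blocks of different sizes lowers the constant to at most $6.75$, and a weighted median lowers it to at most $5.25$. Neither construction needs the variance. Both follow from a second inequality, a non-asymptotic bound on the one-sided Hsu-Robbins series.

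## 1 Introduction

Median-of-means is the standard way to turn a variance bound into a high-confidence guarantee (Nemirovsky and Yudin, 1983; Jerrum et al., 1986; Alon et al., 1999). It is used in sketching, in Monte Carlo approximation, and throughout the theory of learning from heavy-tailed data (Lugosi and Mendelson, 2019). The estimator splits the sample into blocks and returns the median of the block averages. It overshoots the mean only if half of the blocks do, so it acts as a majority vote of independent voters. With probability $1-\delta$ its error is at most $\sigma\sqrt{C\ln(1/\delta)/n}$. The sample size needed for a given accuracy is proportional to $C$.

To our knowledge, the smallest valid $C$ has not been determined. The textbook argument gives $C=32$, and tuning its parameters gives $19.34$ (Niemiro and Pokarowski, 2009). Minsker (2023) obtained $\pi+o(1)$ when the block averages are nearly Gaussian, but the remainder depends on the distribution, so this is not a worst-case guarantee. Huber (2014) reached $6.96$ by perturbing the block averages with noise scaled to the target accuracy. Without a matching lower bound, one cannot tell whether the perturbation improves the estimator or only its analysis. Estimators of a different kind attain $C=2$, which is optimal (Catoni, 2012; Devroye et al., 2016; Lee and Valiant, 2021).

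The obstacle is the error probability of a single block. The Chebyshev-Cantelli inequality is attained by a two-point law, and an average of several non-constant i.i.d. variables never has such a law. The search for best bounds on i.i.d. sums with prescribed moments goes back to Hoeffding and Shrikhande (1955). Recent sharp results concern nonnegative summands with a given mean (Ling, 2026; Chi et al., 2026). Bentkus (2004) compares sums with given variance to binomials, but for summands bounded above and up to a constant factor. Here we need the exact bound for unbounded summands. Moreover, the best block size has error probability about $0.216$, so a bound for the far tail does not suffice.

Our contributions are the following.

1. We prove a sharp one-sided Chebyshev inequality for i.i.d. averages, in a range that includes the best block size (Theorem 3).
2. We show that the constant of median-of-means with equal blocks is exactly $C^*\approx12.08$ (Theorem 6).
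3. We show that no distribution can be least favourable for many block sizes at once (Theorem 4). This gives partitions with constants at most $6.75$ and $5.25$, which beat every partition into equal blocks (Theorems 7 and 8).

## 2 Problem setup

**Mean estimation.** Let $X_1,X_2,\dots$ be i.i.d. with mean $\mu$ and variance $\sigma^2\in(0,\infty)$, both unknown. We write $\bar X_m$ for the average of the first $m$ variables. An estimator sees $X_1,\dots,X_n$ and may depend on $\delta$.

**Weighted median of means.** Fix $k$ disjoint blocks of indices and give each a positive weight. The estimator $\hat\mu$ is any point such that the blocks with average at least $\hat\mu$ carry at least half of the total weight, and so do the blocks with average at most $\hat\mu$. The *classical* estimator uses equal weights and blocks of size $m=\lfloor n/k\rfloor$. Given $\varepsilon>0$, a block *errs* if its average is at least $\mu+\sigma\varepsilon$. Lower deviations are handled by replacing $X_i$ with $-X_i$.

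**The constant of an estimator.** All asymptotic statements refer to sequences $(n,\delta)$ with $\delta\to0$ and $\ln(1/\delta)/n\to0$. The *constant* of an estimator is the infimum of all $C$ such that, along every such sequence, eventually

$$
\sup\ \mathbb P\left(|\hat\mu-\mu|>\sigma\sqrt{\frac{C\ln(1/\delta)}{n}}\right)\le\delta. \tag{1}
$$

The supremum is over all distributions with finite positive variance. For $r\in(0,\frac12)$ we put

$$
I(r)=-\tfrac12\ln\bigl(4r(1-r)\bigr),\qquad s(r)=-I'(r)=\frac{1-2r}{2r(1-r)}.
$$

## 3 A review of prior bounds for the median of means

The usual analysis has two steps. The first is the Chernoff bound for a vote. We state it with the log-odds weights of Nitzan and Paroush (1982).

**Lemma 1.** *Suppose that block $i$ errs with probability $p_i$ and has weight $w_i=\ln\frac{1-r_i}{r_i}$, where $r_i\in(0,\frac12)$. Then*

$$
\mathbb P(\hat\mu\ge\mu+\sigma\varepsilon)\le\exp\Bigl(-\sum_iI(r_i)+\sum_is(r_i)(p_i-r_i)\Bigr).
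$$

*In particular, if the weights are equal and the average of the $p_i$ is at most $r<\frac12$, the probability is at most $e^{-kI(r)}$.*

*Proof.* Let $V_i=1$ if block $i$ errs and $V_i=-1$ otherwise. The event implies $\sum_iw_iV_i\ge0$, so its probability is at most $\prod_i\mathbb E[e^{w_iV_i/2}]$. The $i$-th factor equals $e^{-I(r_i)}\bigl(1+s(r_i)(p_i-r_i)\bigr)$. Now use $1+x\le e^x$. ∎

The second step bounds the error probability of a block. Chebyshev's inequality gives $1/t^2$, where $t^2=m\varepsilon^2$. This leads to the constant $\min_t t^2/I(1/t^2)\approx19.34$. A better bound follows from the parametric form of the Chebyshev-Cantelli inequality.

**Theorem 2 (Wu et al., 2021).** *For any random variable $Z$, any $\varepsilon>0$, and any offset $\theta<\varepsilon$,*

$$
\mathbb P(Z\ge\varepsilon)\le\frac{\mathbb E[(Z-\theta)^2]}{(\varepsilon-\theta)^2}.
$$

The best offset gives Cantelli's bound $1/(1+t^2)$ and a constant of about $16.8$. Both arguments use only the first two moments of the block average. They ignore the fact that it is itself a sum of independent variables.

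## 4 Main Contributions

We present two inequalities that use this fact. The first concerns a single block. It says that Bernoulli variables are extremal among all real variables with the same first two moments.

**Theorem 3 (Sharp Chebyshev-Cantelli inequality for averages).** *Let $m\ge1$ and $0<p\le\min\{\frac1{100},\frac1{4m}\}$. If $Y_1,\dots,Y_m$ are i.i.d. real random variables with $\mathbb E[Y_1]=\mathbb E[Y_1^2]=p$, then*

$$
\mathbb P(Y_1+\dots+Y_m\ge1)\le1-(1-p)^m.
$$

The proof is in Appendix A. Take $\lambda=mp$ and $Y_i=p+\sqrt{p(1-p)}\,(X_i-\mu)/\sigma$. For $m\ge25$ and $0<\lambda\le\frac14$, the theorem becomes

$$
\mathbb P\bigl(\bar X_m\ge\mu+\sigma\varepsilon_m(\lambda)\bigr)\le1-\Bigl(1-\frac\lambda m\Bigr)^m,
\qquad
\varepsilon_m(\lambda)=\frac{1-\lambda}{\sqrt{\lambda(m-\lambda)}}. \tag{2}
$$

For Bernoulli$(\lambda/m)$ data the two sides of (2) are equal, for every $m\ge1$ and $\lambda\in(0,1)$. At $1.5$ standard errors and large $m$, the bound is $0.221$, against $0.308$ for Cantelli's inequality.

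Some restriction on $\lambda$ is necessary. The two-point law with upper atom $\mu+\sigma\varepsilon$ has tail $(1+\varepsilon^2)^{-m}$, which exceeds the right side of (2) when $\lambda>0.35$ and $m$ is large. Li and Prokhorov (2024) state $(1+\varepsilon^2)^{-m}$ as a general upper bound, but it does not hold in our range. For $m=25$ and $\lambda=\frac14$ it equals $0.114$, while the Bernoulli tail is $0.222$.

The extremal law in (2) is tuned to one block size: a single outlier is just large enough to spoil the block. The second inequality limits the total damage over many sizes.

**Theorem 4 (Non-asymptotic Hsu-Robbins inequality).** *For every $\varepsilon>0$ and every integer $\ell\ge1/\varepsilon^2$,*

$$
\sum_{m\ge\ell}\mathbb P(\bar X_m\ge\mu+\sigma\varepsilon)\le\frac12\Bigl(1+\frac1{\varepsilon^2}\Bigr).
$$

Summing the worst case for each $m$ separately would give a divergent series. Hsu and Robbins (1947) proved convergence for each fixed distribution, and Heyde (1975) found the asymptotics as $\varepsilon\to0$. The closest uniform result is the renewal bound of Daley (1980), which gives $1/\varepsilon^2$ for the whole series. We use the same renewal approach and gain the factor $\frac12$ from a maximal version of Theorem 2. Equality holds for uniform signs with $\varepsilon=\ell=1$.

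*Proof.* Assume $\mu=0$ and $\sigma=1$. Let $Z_m=\sum_{i\le m}(X_i-\varepsilon)$ and $M=\max_{m\ge0}Z_m$. A random walk with negative drift and finite variance has $\mathbb E[M]<\infty$ (Kiefer and Wolfowitz, 1956).

Let $\xi$ be a copy of $X_1-\varepsilon$ independent of $M$, and let $D=(M+\xi)_-\le|\xi|$. Then $(M+\xi)_+$ has the same law as $M$. Following Kingman (1962), write

$$
(M+\xi)_+-M=\xi+D,\qquad (M+\xi)_+^2-M^2=2M\xi+\xi^2-D^2.
$$

An integrable difference of identically distributed variables has mean zero, by truncation and dominated convergence. Therefore

$$
\mathbb E[D]=\varepsilon,\qquad \mathbb E[D^2]+2\varepsilon\,\mathbb E[M]=1+\varepsilon^2. \tag{3}
$$

Let $U(x)=\sum_{j\ge0}\mathbb P(D_1+\dots+D_j\le x)$ be the renewal function of $D$. It vanishes for $x<0$ and satisfies $U(x)-\mathbb E[U(x-D)]=\mathbb 1(x\ge0)$. The inequality of Lorden (1970) states that, for a nonnegative $D$ with mean $\varepsilon>0$,

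$$
U(x)\le x/\varepsilon+\mathbb E[D^2]/\varepsilon^2\qquad\text{for all }x\ge0.
$$

Put $W(y)=\mathbb E[U(y+M)]$, which is nonnegative and grows at most linearly. At least one of $(M+\xi)_+$ and $D$ is zero, so

$$
U(y+M+\xi)=U\bigl(y+(M+\xi)_+\bigr)+U(y-D)-U(y).
$$

Taking expectations gives $\mathbb E[W(y+\xi)]=W(y)-\mathbb 1(y\ge0)$. Hence $\mathbb P(Z_m\ge0)=\mathbb E[W(Z_m)]-\mathbb E[W(Z_{m+1})]$, and the series telescopes. With $M_\ell=\max_{m\ge\ell}Z_m\le M$,

$$
\sum_{m\ge\ell}\mathbb P(Z_m\ge0)\le\mathbb E[W(Z_\ell)]=\mathbb E[U(M_\ell)]\le\frac{\mathbb E[M]}{\varepsilon}+\frac{\mathbb E[D^2]}{\varepsilon^2}\,\mathbb P(M_\ell\ge0).
$$

Finally, $(\bar X_m+\varepsilon)^2$ is a reverse submartingale. We use the offset $\theta=-\varepsilon$ as in Theorem 2, with Doob's inequality in place of Markov's:

$$
\mathbb P(M_\ell\ge0)=\mathbb P(\exists m\ge\ell:\bar X_m\ge\varepsilon)\le\frac{\mathbb E[(\bar X_\ell+\varepsilon)^2]}{4\varepsilon^2}\le\frac12.
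$$

The claim now follows from (3). ∎

## 5 From block errors to confidence bounds

We begin with equal blocks. For odd $k$, the median reaches a level exactly when more than half of the block averages do. In the range of (2), the worst-case one-sided failure probability is therefore known exactly:

$$
\sup\ \mathbb P\bigl(\hat\mu\ge\mu+\sigma\varepsilon_m(\lambda)\bigr)=\mathbb P\Bigl(\mathrm{Bin}\bigl(k,\,1-(1-\lambda/m)^m\bigr)>k/2\Bigr).
$$

To optimize the block size, define for $\lambda\in(0,\ln2)$

$$
\psi(\lambda)=I(1-e^{-\lambda}),\qquad \Psi(\lambda)=\frac{(1-\lambda)^2}{\lambda\,\psi(\lambda)},\qquad C^*=\min_{0<\lambda<\ln2}\Psi(\lambda).
$$

**Lemma 5.** *The minimum is attained at a point $\lambda^*\le\frac14$.*

The proof is in Appendix B. Numerically, $\lambda^*\approx0.243$ and $C^*\approx12.08$.

**Theorem 6 (Equal blocks).** *The classical estimator with $k=\lceil\ln(2/\delta)/\psi(\lambda^*)\rceil\approx5.14\ln(2/\delta)$ blocks has constant $C^*$. For every $C<C^*$, inequality (1) eventually fails for every choice of $k$.*

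*Proof.* Let $L=\ln(1/\delta)$.

*Upper bound.* For the stated $k$ we have $m\to\infty$. Take $\lambda=m(1-e^{-\lambda^*/m})$, so that $\lambda\le\lambda^*\le\frac14$ and $\lambda\to\lambda^*$. By (2), each block errs at level $\varepsilon_m(\lambda)$ with probability at most $1-e^{-\lambda^*}$. Lemma 1, applied to both tails, bounds the failure probability by $2e^{-k\psi(\lambda^*)}\le\delta$. Moreover, $\varepsilon_m(\lambda)^2=(C^*+o(1))L/n$.

*Lower bound.* Fix $C'\in(C,C^*)$ and any $k\le n$. By continuity there is $\lambda\in(0,1)$ with $\varepsilon_m(\lambda)^2=C'L/n$. Since $km\le n$,

$$
k(1-\lambda)^2/\lambda\le km\,\varepsilon_m(\lambda)^2\le C'L. \tag{4}
$$

For Bernoulli$(\lambda/m)$ data, each block errs at this level with probability at least $r=1-e^{-\lambda}$. The left side of (1) is therefore at least $\mathbb P(\mathrm{Bin}(k,r)>k/2)$.

If $\lambda\ge\ln2$, then $r\ge\frac12$ and this probability is at least $\frac14$. If $\lambda<\ln2$, we keep only the term $j=\lfloor k/2\rfloor+1$:

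$$
\binom kj r^j(1-r)^{k-j}\ge\frac{2^k}{2(k+1)}\bigl(r(1-r)\bigr)^{k/2}\,r=\frac{r}{2(k+1)}\,e^{-k\psi(\lambda)}.
$$

In this case (4) gives $k=O(L)$, $1/r=O(L)$, and $k\psi(\lambda)\le C'L/C^*$. The failure probability is thus at least a constant times $L^{-2}\delta^{C'/C^*}$, uniformly in $k$. This eventually exceeds $\delta$. ∎

We turn to unequal blocks, whose sizes will be multiples of an integer $d$. Applying Theorem 4 to the averages of groups of $d$ observations gives

$$
\sum_{j\ge\ell}p_j\le\frac{\ell+1}2,\qquad\text{where } p_j=\mathbb P\Bigl(\bar X_{jd}\ge\mu+\frac{\sigma}{\sqrt{\ell d}}\Bigr). \tag{5}
$$

**Theorem 7 (Unequal blocks).** *Let $\ell,d,h$ be positive integers. Take $h$ blocks of size $jd$ for each $j=\ell,\dots,7\ell+5$. This makes $k=6(\ell+1)h$ blocks with $n_0=kd(4\ell+\frac52)$ observations in total. The unweighted median of their averages satisfies*

$$
\mathbb P\left(|\hat\mu-\mu|\ge\sigma\sqrt{\Bigl(4+\frac5{2\ell}\Bigr)\frac k{n_0}}\right)\le2\Bigl(\frac{11}{36}\Bigr)^{k/2}.
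$$

*For suitable $\ell,d,h$ depending only on $n$ and $\delta$, the constant is at most $8/\ln\frac{36}{11}<6.75$.*

*Proof.* The displayed radius equals $\sigma/\sqrt{\ell d}$. By (5), the average error probability of the blocks is at most $\frac1{12}$. Lemma 1 gives the inequality, because $I(\frac1{12})=\frac12\ln\frac{36}{11}$.

For fixed $\ell$, take the smallest $h$ that makes the bound at most $\delta$, and then the largest $d$ with $n_0\le n$. Both tend to infinity. Hence $k\sim2\ln(1/\delta)/\ln\frac{36}{11}$ and $n_0\sim n$, and the constant is at most $(8+5/\ell)/\ln\frac{36}{11}$. It remains to let $\ell$ grow sufficiently slowly. ∎

Already $\ell=1$, with block sizes $d,2d,\dots,12d$, gives a constant below $11$. Giving more weight to the larger blocks improves the bound further.

**Theorem 8 (Unequal blocks and weights).** *There are blocks and weights, depending only on $n$ and $\delta$, for which the weighted median of means has constant at most $5.25$.*

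*Proof.* Let $C=5.25$, and define a decreasing function $r(\tau)\in(0,\frac12)$ by $I(r(\tau))=\tau/C$. Then $r(1)=\frac12\bigl(1-\sqrt{1-e^{-2/C}}\bigr)>0.21857$, and

$$
\int_1^\infty r(\tau)\,d\tau=C\int_0^{r(1)}x\,s(x)\,dx=C\Bigl(r(1)+\tfrac12\ln(1-r(1))\Bigr)>5.25\cdot0.09525>\tfrac12.
$$

We can therefore fix integers $\ell\le\ell'$ such that the numbers $r_j=r(j/\ell)$ satisfy $\sum_{j=\ell}^{\ell'}r_j>(\ell+1)/2$.

Let $K$ be a large integer. For $\ell\le j\le\ell'$, take $k_j=\lfloor K/s(r_j)\rfloor$ blocks of size $jd$, each with weight $\ln\frac{1-r_j}{r_j}$. By (5),

$$
\sum_jk_js(r_j)(p_j-r_j)\le K\Bigl(\frac{\ell+1}2-\sum_jr_j\Bigr)+\sum_js(r_j)r_j.
$$

The right side does not depend on the distribution and is negative for large $K$. Let $n_0=d\sum_jjk_j$ be the number of observations used. Then $\sum_jk_jI(r_j)=n_0/(C\ell d)$, so Lemma 1 gives

$$
\mathbb P\bigl(|\hat\mu-\mu|\ge\sigma/\sqrt{\ell d}\bigr)\le2e^{-n_0/(C\ell d)}.
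$$

The exponent depends on $K$ but not on $d$. Take the smallest $K$ that makes the bound at most $\delta$, and then the largest $d$ with $n_0\le n$. Then $n_0/(C\ell d)=\ln(1/\delta)+O(1)$ and $n_0\sim n$. Hence $1/(\ell d)\sim C\ln(1/\delta)/n$. ∎

## 6 Discussion

The table compares the worst-case constants.

| Estimator | Earlier bound | This paper |
|---|---|---|
| Equal blocks | $\le19.34$ | $=C^*\approx12.08$ |
| Equal blocks with added noise (Huber, 2014) | $\le6.96$ | |
| Unequal blocks | | $\le6.75$ |
| Unequal blocks and weights | | $\le5.25$ |

The worst-case constant of the classical estimator is almost four times its Gaussian value $\pi$. In particular, the bound of Minsker (2023) cannot hold uniformly over all distributions with finite variance. The loss comes from outliers whose size matches the block size, and varying the block sizes removes much of it.

Two questions remain open. Theorems 7 and 8 are upper bounds only, and we do not know the best constant over all partitions and weights. We also have not proved an analogue of Theorem 3 for all thresholds. We conjecture that the worst case is always one of the two laws discussed after (2).

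## A A proof of the sharp Chebyshev-Cantelli inequality (Theorem 3)

For $m=1$ the theorem is Markov's inequality for $Y_1^2$. Fix $m\ge2$, let $p_0=\min\{\frac1{100},\frac1{4m}\}$, and suppose that the theorem fails for some $p\le p_0$. We write $\mathbb E[Z;A]=\mathbb E[Z\mathbb 1_A]$ and

$$
q=1-p,\quad \lambda=mp,\quad Y=Y_1,\quad N=\sum_{i=1}^mY_i,\quad R=N-Y,
$$

$$
F=\mathbb P(N<1),\qquad c(y)=\mathbb P(R+y<1).
$$

We first pass to an extremal counterexample. We then bound the spread of $N$ on the event $\{N<1\}$ from above and from below, and show that the bounds are incompatible. First-order conditions like those in the next lemma were used for bounded summands by Meester (2008).

**Lemma 9.** *There is a law with $\mathbb E[Y]=\mathbb E[Y^2]=p\in(0,p_0]$ and $0<F<q^m$ that has the following properties, where $\zeta=\lambda q/(1-\lambda)\le\frac13$. Its support lies in $[p-\zeta,1]$. On the support, $c$ agrees with the quadratic $Q$ given by*

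$$
Q(p+x)=F-\gamma(x^2+2\zeta x-pq)\qquad\text{for some }\gamma>0.
$$

*Proof.* The set of laws with $\mathbb E[Y^2]\le\mathbb E[Y]\le p_0$ is weakly compact. On this set the mean is continuous and $F$ is lower semicontinuous. Hence $F/(1-\mathbb E[Y])^m$ has a minimizer $\nu$, and by assumption the minimum is below 1. From now on $Y\sim\nu$ and $p=\mathbb E[Y]$. We have $p>0$, since otherwise $Y=0$. We have $F>0$, since $\mathbb E[N]<1$.

Let $\nu'$ be any law with finite variance and let $\vartheta\in\mathbb R$. For small $h>0$, let $\nu_h$ be the image of $(1-h)\nu+h\nu'$ under the map $y\mapsto y+h\vartheta(y-1/m)$. This map preserves the event $\{N<1\}$, so

$$
F(\nu_h)=F+hm\bigl(\mathbb E_{\nu'}[c]-F\bigr)+O(h^2).
$$

For a polynomial $\phi$ of degree at most two,

$$
\mathbb E_{\nu_h}[\phi]=(1-h)\mathbb E[\phi(Y)]+h\langle\phi\rangle+O(h^2),\qquad
\langle\phi\rangle:=\mathbb E_{\nu'}[\phi]+\vartheta\,\mathbb E[(Y-1/m)\phi'(Y)].
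$$

Consider the three numbers

$$
\mathbb E_{\nu'}[c]-F+\frac Fq\langle y-p\rangle,\qquad\langle y^2-y\rangle,\qquad\langle y-p_0\rangle.
$$

They cannot all be negative, because then $\nu_h$ would be feasible and better than $\nu$ for small $h$. They are affine in $(\nu',\vartheta)$. By the separating hyperplane theorem, some nontrivial combination of them with nonnegative coefficients is always nonnegative.

The last two numbers are negative when $\vartheta=0$ and $\nu'$ is the point mass at $p_0/2$. So the first coefficient is positive, and we normalize the coefficients to $(1,\gamma,\beta)$. Thus, for all $\nu'$ and $\vartheta$,

$$
\mathbb E_{\nu'}[c]\ge\langle Q\rangle,\qquad Q(y):=F-\frac Fq(y-p)-\gamma(y^2-y)-\beta(y-p_0). \tag{6}
$$

Point masses with $\vartheta=0$ give $c\ge Q$ everywhere. Since $c\le1$, letting $y\to-\infty$ shows that $\gamma>0$. Feasibility of $\nu$ gives $\mathbb E[Q(Y)]\ge F=\mathbb E[c(Y)]$. Equality must therefore hold, so $\mathbb E[Y^2]=p$ and $c(Y)=Q(Y)$ almost surely. As $c$ is lower semicontinuous, $c=Q$ on the whole support.

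Because $\mathbb E[Q(Y)]=F$, the quadratic has the stated form for some real $\zeta$. Taking $\nu'=\nu$ and $\vartheta=\pm1$ in (6) gives $\mathbb E[(Y-1/m)Q'(Y)]=0$. This says $pq=\zeta(1-\lambda)/m$, which identifies $\zeta$.

No $y>1$ is in the support, since there $Q(y)<0\le c(y)$. No $y<p-\zeta$ is in the support, since there $Q(y)<Q(p-\zeta)\le c(p-\zeta)\le c(y)$. ∎

We work with this law for the rest of the proof. In this appendix $X_i=Y_i-p$ and $X=X_1$. Let $a>0$ be the largest point in the support of $X$, and put

$$
\eta=q-a\ge0,\qquad \alpha=\frac{\mathbb E[N\mid N<1]}{\lambda},\qquad v=\frac{\mathbb E[N^2\mid N<1]}{\lambda}.
$$

We will use that $F<q^m\le e^{-\lambda}\le1-\lambda+\lambda^2/2$.

**Lemma 10.** *We have $\alpha<v/3$ and $v\le\frac12$.*

*Proof.* We use the binomial Stein operator (Ehm, 1991),

$$
\mathcal Af(x)=p(m-x)f(x+1)-qxf(x).
$$

Let $f$ be convex and Lipschitz, and let $G(y)=\mathbb E[f(R+y)]$. By convexity, $y(G(y)-G(0))\le y^2(G(1)-G(0))$ for $y\le1$. Hence $\mathbb E[YG(Y)]\le pG(1)$. Under the probability weights $(1-Y)/q$, the variable $Y$ has mean zero. Jensen's inequality therefore gives $\mathbb E[(1-Y)G(Y+1)]\ge qG(1)$. By symmetry of the summands,

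$$
\mathbb E[\mathcal Af(N)]=m\bigl(p\,\mathbb E[(1-Y)G(Y+1)]-q\,\mathbb E[YG(Y)]\bigr)\ge0. \tag{7}
$$

For integers $j\ge1$, define

$$
f_j=\int_0^1(1-pt)^{m-1}\Bigl(\frac{qt}{1-pt}\Bigr)^{j-1}dt.
$$

The ratio in parentheses lies in $[0,1]$, so the sequence is decreasing and convex. Direct integration gives

$$
\lambda f_1=1-q^m,\qquad \kappa:=f_1-f_2=\int_0^1(1-pt)^{m-2}(1-t)\,dt\le\tfrac12.
$$

Integrating the derivative of $t^j(1-pt)^{m-j}$ over $[0,1]$ gives $qjf_j-p(m-j)f_{j+1}=q^m$.

Let $f$ interpolate the $f_j$ linearly, with slope $-\kappa$ on all of $(-\infty,2]$. On each interval $[j,j+1]$ with $j\ge1$, the function $\mathcal Af+q^m$ is a quadratic that vanishes at both ends. Its leading coefficient is $p(f_{j+1}-f_{j+2})+q(f_j-f_{j+1})\ge0$, so it is nonpositive on that interval.

On $(-\infty,1]$, the same function is a quadratic with leading coefficient $\kappa$, value 1 at $x=0$, and value 0 at $x=1$. So it equals $(1-x)(1-\kappa x)$ there. Now (7) gives

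$$
q^m\le\mathbb E[(1-N)(1-\kappa N);N<1]=F+\lambda F\bigl(\kappa v-(1+\kappa)\alpha\bigr).
$$

Since $F<q^m$, we obtain $\alpha<\kappa v/(1+\kappa)\le v/3$.

For the second claim, $\lambda Fv\le\mathbb E[N^2]-\mathbb P(N\ge1)\le\lambda+\lambda^2-(1-F)$. Therefore

$$
\lambda v\le1-\frac{1-\lambda-\lambda^2}{F}\le\frac{3\lambda^2/2}{1-\lambda+\lambda^2/2}\le2\lambda^2,
$$

and $v\le2\lambda\le\frac12$. ∎

**Lemma 11.** *We have $a>\frac15$.*

*Proof.* Let $t=1-\lambda\ge\frac34$. We may assume $a<t$. Put

$$
S=\sum_iX_i,\qquad T=\sum_{i\ne j}X_iX_j,\qquad A=\{S\ge t\},\qquad P=\mathbb P(A)=1-F.
$$

The variables $1,S,T$ are orthogonal, with $\mathbb E[S^2]\le\lambda$ and $\mathbb E[T^2]\le2\lambda^2$. Clearly $\mathbb E[S;A]\ge tP$. The function $\omega(x)=\mathbb E[X;X\ge t-x]$ is nonnegative and vanishes for $x<t-a$. Hence

$$
\mathbb E[T;A]=m\,\mathbb E[(S-X)\,\omega(S-X)]\ge(t-a)\,\mathbb E[S;A]\ge(t-a)tP.
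$$

Bessel's inequality for $\mathbb 1_A$ gives

$$
P\ge P^2+\frac{t^2P^2}{\lambda}+\frac{(t-a)^2t^2P^2}{2\lambda^2}.
$$

On the other hand, $\lambda/P<2/(2-\lambda)\le1+4\lambda/7$. Combining these bounds and using $1-\lambda-t^2=t\lambda$, we get

$$
(t-a)^2<2\lambda^2\Bigl(\frac1t+\frac4{7t^2}\Bigr)\le\frac{296}{63}\lambda^2<(2.2\lambda)^2.
$$

Thus $a>1-3.2\lambda\ge\frac15$. ∎

Since $Y\le1-\eta$, the event $\{R<\eta\}$ is contained in $\{N<1\}$. Its probability is $c(p+a)=Q(p+a)$. We define

$$
g=\mathbb P(R\ge\eta\mid N<1)=1-\frac{Q(p+a)}F.
$$

**Lemma 12.** *We have $\alpha\ge1-qg/a$ and $qg>a+\frac12av-\frac32p\eta$.*

*Proof.* Let $b=pq/a$, so that $b-p=p\eta/a$. From $\mathbb E[(X+\zeta)(a-X)]\ge0$ we get $b\le\zeta\le\frac13$. Put

$$
w=\frac{\mathbb E[X^3]}{pq},\qquad u=a-b-w=\frac{\mathbb E[(X+b)^2(a-X)]}{pq}\ge0,\qquad \Delta=\frac{q\gamma u}F\ge0.
$$

The formula for $Q$ gives $g/a=\gamma(a-b+2\zeta)/F$. The identity $\mathbb E[N;N<1]=m\,\mathbb E[YQ(Y)]$ gives $\alpha=1-q\gamma(w+2\zeta)/F$. Together they yield

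$$
qg/a=1-\alpha+\Delta, \tag{8}
$$

which proves the first claim.

For the second claim, let $Y'=p+X'$ be an independent copy of $Y$. Let $\mathbb E^*$ denote expectation under the probability weights $(Y-Y')^2/(2pq)$. The function $H(y)=\mathbb E[(1-R-y)_+]$ satisfies $H(y)-H(y')\le(y'-y)c(y)$ for $y<y'$. Therefore

$$
\begin{aligned}
\lambda F\bigl((1+\lambda)\alpha-v-1\bigr)&=\mathbb E[(N-\lambda)(1-N)_+]\\
&=\frac m2\,\mathbb E\bigl[(Y-Y')(H(Y)-H(Y'))\bigr]\\
&\ge-\lambda q\,\mathbb E^*[Q(\min\{Y,Y'\})].
\end{aligned}
$$

We have $\mathbb E^*[X+X']=w$, and so $\mathbb E^*[\min\{X,X'\}]\ge w-a=-b-u$. The concave function $Q$ lies below its tangent at $p-b$. At that point its value is $F(1+bg/a)$ and its slope is $-2\gamma(\zeta-b)\le0$. Hence

$$
\mathbb E^*[Q(\min\{Y,Y'\})]\le F(1+bg/a)+2\gamma(\zeta-b)u.
$$

Substituting this bound and using (8) gives

$$
v\le(1+\lambda-b)\alpha+(b-p)+(2\zeta-b)\Delta.
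$$

By Lemma 10, the first term on the right is less than $\frac5{12}v$. By (8) and Lemma 10, the last term is at most $\frac23\Delta\le\frac23(qg/a-1+v/3)$. Thus

$$
\frac v3\le\frac{13}{36}v<\frac{p\eta}a+\frac23\Bigl(\frac{qg}a-1\Bigr),
$$

which is the second claim. ∎

*Proof of Theorem 3.* Since $p\le0.01$, Lemma 12 gives $g>0$ and

$$
0\le q(1-g)<1.015\,\eta-\tfrac12av. \tag{9}
$$

In particular $\eta>0$, and we put $z=v/\eta$. Adding $av<2.03\,\eta$ to $\eta v\le\eta/2$ gives $qv<2.53\,\eta$. So $z<2.56$.

Given $Y$, the event $\{R\ge\eta,\ N<1\}$ has probability $c(Y)-c(p+a)$, and on this event $N\ge\eta+Y$. Also $\mathbb E[Yc(Y)]=pF\alpha$. With the first claim of Lemma 12, this gives

$$
\mathbb E[N\mathbb 1(R\ge\eta)\mid N<1]\ge\eta g+p\alpha-p(1-g)\ge g\eta\,(1-p/a).
$$

By Lemma 10, $\mathbb E[N\mid N<1]=\lambda\alpha\le v/12$. So, conditionally on $N<1$, the covariance of $N$ and $\mathbb 1(R\ge\eta)$ is at least $g\eta(1-p/a-z/12)$, which is positive. By Cauchy-Schwarz, its square is at most $g(1-g)\lambda v\le g(1-g)v/4$. Multiplying by $q/(g\eta^2)$, and applying Lemma 12 and (9), we obtain

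$$
\Bigl(a+\frac{av}2-\frac32p\eta\Bigr)\Bigl(1-\frac pa-\frac z{12}\Bigr)^2\le\frac z4\Bigl(1.015-\frac{az}2\Bigr). \tag{10}
$$

We show that (10) is false. By Lemma 11 there are two cases.

*Case $a\ge\frac12$.* Here $\eta\le\frac12$ and $p/a\le0.02$. The left side of (10) is at least $0.4925\,(0.98-2.56/12)^2>0.28$. Maximizing over $z$ shows that the right side is at most $1.015^2/(8a)<0.26$.

*Case $\frac15<a<\frac12$.* Here $0.49<\eta<0.8$, $z<1.03$, $p/a\le0.05$, and $a\eta\ge a(0.99-a)\ge0.158$. Since $v\le\frac12$, the first factor on the left of (10) is at least

$$
a(0.94+v/2)\ge2.38\,av=2.38\,a\eta z.
$$

The left side is therefore positive and at least $2.38\cdot0.158\,(0.95-1.03/12)^2z\ge0.28z$. The right side is at most $0.26z$.

Both cases contradict (10), so no counterexample exists. ∎

## B Proof of Lemma 5

The function $\Psi$ is continuous and tends to infinity as $\lambda\to0$. It suffices to show that it increases on $[\frac14,\ln2)$, that is,

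$$
-\frac{\psi'(\lambda)}{\psi(\lambda)}>\frac1\lambda+\frac2{1-\lambda}. \tag{11}
$$

Let $r=1-e^{-\lambda}\in(0.22,\frac12)$. Then $-\psi'(\lambda)=(1-2r)/(2r)$. The inequality $\ln(1+x)\le x/\sqrt{1+x}$, with $1+x=1/(4r(1-r))$, gives $\psi(\lambda)\le(1-2r)^2/\bigl(4\sqrt{r(1-r)}\bigr)$. Hence the left side of (11) is at least

$$
B(r)=\frac2{1-2r}\sqrt{\frac{1-r}r}.
$$

The function $B$ increases wherever $4r(1-r)\ge1-2r$, which includes $[0.22,\frac12)$. Also $B(0.22)>6.7$.

The right side of (11) is convex and equals $\frac{20}3<6.7$ at both $\lambda=\frac14$ and $\lambda=\frac35$. This proves (11) on $[\frac14,\frac35]$. On $[\frac35,\ln2)$ the right side is below 8, whereas $r>0.45$ and so $B(r)>20$. ∎
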